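# On the number of sensors and states needed for leak localization in parallel pipe networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molnö and Sandberg proved that four sensors, for head and flow at both junctions, are needed to localize a leak in parallel pipes when nothing is known about the leak flow. We determine how far this number falls when the leak flow is an unknown increasing function of the local head. All data are noiseless and steady-state. For power-law pipes with a common exponent in $(1,2]$, any three of the sensors, read on any open set of leaking states, determine the leak position, and the leaking pipe up to identical pipes. The readings of two sensors never do. However, if the inlet head and the demand are independent random variables with positive densities on intervals, the joint distribution of the two flow readings suffices, while the distribution of one reading does not. Dropping a sensor has a price. For smooth head loss functions and boundary heads fixed in advance, three sensors need at least of order $\varepsilon^{-1/2}$ states to isolate a leak of size $\varepsilon$. This order is attained for distinct power-law pipes, where four sensors need only two states.

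## 1. Introduction

Water utilities lose a large share of their supply through leaks. Sensors in buried pipes are costly, so it is natural to ask how few of them can localize a leak.

For steady-state models, Lindström et al. [2] localize a leak in a single pipe from head and flow at both ends, and then identify a power-law leak function. Molnö and Sandberg [1] study $n$ parallel pipes. They show that any three of the four measurements are consistent with every leak position [1, Section 3], so that all four sensors are necessary. They also give conditions under which two states isolate the leaking pipe. Other methods, which can work with fewer sensors, assume orifice leaks [3] or use transients [4].

The necessity proof in [1] lets the leak flow take unrelated values in different states. A physical leak responds to pressure, although the form of the response depends on the opening and on the pipe material [5]. In this paper we assume only that the response is continuous and increasing. We make the following contributions:

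1) For power-law pipes with exponent $1<\gamma\le2$, *any three sensors suffice* on any open set of leaking states (Theorem 1). This holds for all pipe coefficients and all leak functions, of any size.

2) For the same pipes, *the two flow meters suffice*, with no head sensor, if the inlet head and the demand vary independently over intervals (Theorem 2). This fails for a single pipe, so here the parallel pipes help.

3) In an arbitrary power-law network, the boundary heads and one flow meter determine the leak flow (Theorem 3). The meter must not be cut off from the leak by the outlets, and one family of leak functions is excluded.

4) The sensor counts in 1) and 2) cannot be lowered (Proposition 1).

5) With three sensors and smooth head loss functions, any set of boundary heads that isolates all leaks of size $\varepsilon$ has at least of order $\varepsilon^{-1/2}$ elements (Theorem 4). This is sharp under a condition that distinct power-law pipes satisfy (Theorem 5).

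Several of our tools have precedents. Testing a candidate through its apparent leak head comes from [1, Section 5.3], where it is done with four sensors, linear pipes and a power-law leak. Klimm et al. [6] use the loss of smoothness at flow reversals to distinguish three-terminal networks. The quantile argument in Theorem 2 is standard in econometrics [7], as is the use of order information under an unknown monotone link [8]. The energy function in Theorem 3 is classical [9,10], and the construction in Theorem 5 is a vernier scale.

Section 2 states the model. Section 3 gives two uniqueness lemmas, which Section 4 uses to prove the sufficiency results. Section 5 contains the lower bounds and the matching construction.

## 2. Parallel pipes model with an unknown leak function

An inlet and an outlet are joined by $n\ge2$ pipes. The head loss function $U_i$ of pipe $i$ is an odd, increasing bijection of $\mathbb R$. Pipe $k$ leaks at the relative position $x\in(0,1)$.

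Let $d=h_{\rm in}-h_{\rm out}$. Let $u$ and $v$ be the flows in pipe $k$ before and after the leak, and let $w$ be the total flow in the other pipes. Let $H$ be the head at the leak and $\ell$ the leak flow. The model of [1] is

$$h_{\rm in}-H=xU_k(u),\qquad H-h_{\rm out}=(1-x)U_k(v),\qquad w=\sum_{i\ne k}U_i^{-1}(d),\tag{1}$$

$$q_{\rm in}=u+w,\qquad q_{\rm out}=v+w,\qquad \ell=u-v.\tag{2}$$

We add the relation

$$\ell=g(H).\tag{3}$$

Here $g$ is an unknown *leak function*: it is continuous, zero up to some level $z$, and strictly increasing and unbounded above $z$. We write $\varphi$ for its inverse on $(0,\infty)$.

A *leak* is a triple $(k,x,g)$, and a *state* is a solution of (1)–(3). A state is *active* if $\ell>0$. The four possible sensors read $h_{\rm in},h_{\rm out},q_{\rm in},q_{\rm out}$. We use three elementary properties.

**(P1)** Each pair $(h_{\rm in},h_{\rm out})$ gives exactly one state, which depends continuously on the pair. Indeed, by (1), $u-v-g(H)$ is a decreasing bijection of $H$.

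**(P2)** For fixed $h_{\rm in}$, both $q_{\rm in}$ and $q_{\rm out}$ are decreasing bijections of $h_{\rm out}\in\mathbb R$. Indeed, as $h_{\rm out}$ rises, $H$ and $\ell$ do not fall. So $u$ and $v=u-\ell$ do not rise, while $w$ falls from $+\infty$ to $-\infty$.

**(P3)** By (1)–(2) alone, each of the pairs $(q_{\rm in},q_{\rm out})$, $(d,q_{\rm in})$ and $(d,q_{\rm out})$ determines $u,v,w,d$. For the first pair, $w$ solves a strictly monotone equation, and for the others the solution is explicit. Each pair therefore determines $\ell$ and $K:=h_{\rm in}-H$. In an active state,

$$h_{\rm in}=\varphi(\ell)+K.\tag{4}$$

By invariance of domain, each pair in (P1)–(P3) can serve as coordinates for the active states. Thus an *open set of active states* has the same meaning in all these coordinates. Open sets are always nonempty below.

The model is symmetric under exchanging inlet and outlet, reversing the flows, and replacing $x$ by $1-x$.

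Fix some sensors and a set of states of the true leak. A candidate $(j,y)$ is *plausible* if there is one leak function $\tilde g$ such that every observed reading is produced by some state of $(j,y,\tilde g)$. A tilde always marks a quantity belonging to the candidate.

**Problem 1.** Find the fewest sensors, and the fewest states, for which the false candidates are not plausible.

A pipe identical to pipe $k$ cannot be rejected even with four sensors [1, Section 5.1]. The best possible conclusion is therefore $y=x$ and $U_j=U_k$.

## 3. Preliminary results on competing leaks

Write $[t]^p=|t|^p\operatorname{sgn}t$.

**Assumption 1.** $U_i(q)=[q/\kappa_i]^\gamma$, where $\kappa_i>0$ and $1<\gamma\le2$.

This includes the Hazen–Williams law and the quadratic Darcy–Weisbach law. Put $\kappa=\sum_i\kappa_i$ and

$$r_1=x\kappa_k^{-\gamma},\qquad r_2=(1-x)\kappa_k^{-\gamma},\qquad r_3=(\kappa-\kappa_k)^{-\gamma}.$$

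Then

$$K=r_1[u]^\gamma,\qquad r_1[u]^\gamma+r_2[v]^\gamma=r_3[w]^\gamma=d.\tag{5}$$

The ratio $r_1:r_2:r_3$ determines $x$ and $\kappa_k/\kappa$. Equations (2) and (5) are invariant under the *scaling* that multiplies flows by $\lambda>0$ and head differences by $\lambda^\gamma$.

For $\gamma=2$ we need the following algebraic fact.

**(A)** Let $P,\tilde P$ be nonzero polynomials, and let $Q,\tilde Q$ be nonconstant square-free polynomials. If $P\sqrt Q-\tilde P\sqrt{\tilde Q}$ equals a polynomial $T$ on an open set, then $Q$ and $\tilde Q$ are proportional.

To see this, square to get $\tilde P^2\tilde Q=P^2Q-2TP\sqrt Q+T^2$. Since $\sqrt Q$ is not rational, $T=0$. Unique factorization gives the claim.

First regard $K$ as a function of $q=(q_{\rm in},q_{\rm out})\ne0$. Put

$$S_1=\gamma r_1|u|^{\gamma-1},\quad S_2=\gamma r_2|v|^{\gamma-1},\quad S_3=\gamma r_3|w|^{\gamma-1},\quad S=S_1+S_2+S_3 .$$

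At most one of $u,v,w$ vanishes. By the implicit function theorem, they are $C^1$ with the nonzero gradients

$$\nabla u=\frac{(S_2+S_3,\,-S_2)}S,\qquad\nabla v=\frac{(-S_1,\,S_1+S_3)}S,\qquad\nabla w=\frac{(S_1,\,S_2)}S.\tag{6}$$

The leak flow is constant in the direction $(1,1)$. The derivative of $K$ in this direction is

$$Y=S_1S_3/S .$$

**Lemma 1.** *Under Assumption 1, suppose that $\tilde Y=\rho Y$ on an open set, for a constant $\rho>0$. Then $\tilde r_1:\tilde r_2:\tilde r_3=r_1:r_2:r_3$. Hence $y=x$ and $\kappa_j=\kappa_k$.*

**Proof.** *Case $\gamma<2$.* The flows $u,v,w$ vanish on three lines through the origin. Their slopes $q_{\rm out}/q_{\rm in}$ are, respectively,

$$1+(r_3/r_2)^{1/\gamma}>1,\qquad \frac1{1+(r_3/r_1)^{1/\gamma}}\in(0,1),\qquad -(r_1/r_2)^{1/\gamma}<0.$$

The three ranges are disjoint, so any two of the lines determine $r_1:r_2:r_3$.

The function $Y$ is analytic in the six sectors between the lines. As $q$ approaches a nonzero point of a line, exactly one $S_i$ tends to zero. Its gradient tends to infinity because $0<\gamma-1<1$, and the other two gradients stay bounded. Moreover $\partial Y/\partial S_i\ne0$ in the limit. Hence $|\nabla Y|\to\infty$.

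By analytic continuation, $\tilde Y=\rho Y$ holds on the whole intersection of a sector of the true leak with a sector of the candidate. This intersection is a sector with opening less than $\pi$. At each of its two boundary rays one of the gradients blows up, so both do. The two leaks therefore share two lines.

*Case $\gamma=2$.* Take a disc on which $u,v,w,\tilde u,\tilde v,\tilde w,\ell$ do not vanish. There $\tilde K-\rho K$ depends only on $\ell$ and is homogeneous of degree two. So it is a polynomial.

Put $a=r_1\operatorname{sgn}u$, $b=r_2\operatorname{sgn}v$, $c=r_3\operatorname{sgn}w$ and $e=a+b-c$. Then (5) reads

$$ew^2-2Lw+V=0,\qquad L=aq_{\rm in}+bq_{\rm out},\qquad V=aq_{\rm in}^2+bq_{\rm out}^2 .$$

Its reduced discriminant is

$$Q=L^2-eV=abc\left(\frac{q_{\rm in}^2}b+\frac{q_{\rm out}^2}a-\frac{\ell^2}c\right),$$

a quadratic form with determinant $-abce$. There are two possibilities for $K=a(q_{\rm in}-w)^2$.

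- If $e\ne0$, then $Q$ is square-free and $K$ is a polynomial plus $\pm2ae^{-2}(eq_{\rm in}-L)\sqrt Q$. The linear factor is nonzero since $b\neq0$, so $K$ is not rational.
- If $e=0$, then $Q=L^2$ and $w=V/(2L)$. Since $V(b,-a)=abc\ne0$, the function $K$ is rational, with poles exactly on $L=0$.

As $\tilde K-\rho K$ is a polynomial, both leaks fall in the same case. In either case $Q$ and $\tilde Q$ are proportional, by (A) or by comparing poles. The forms $q_{\rm in}^2,q_{\rm out}^2,\ell^2$ are linearly independent, so $\tilde a:\tilde b:\tilde c=a:b:c$. Taking absolute values finishes the proof. ∎

Next regard $K$ and $\ell$ as functions of $(d,q_{\rm in})$. Let $s=q_{\rm in}-\kappa[d]^{1/\gamma}$ be the excess inflow, so that $u=s+\kappa_k[d]^{1/\gamma}$. For fixed $d$, the leak flow increases strictly with $s$ and vanishes at $s=0$. Thus $\ell>0$, $s>0$ and $\tilde\ell>0$ are equivalent.

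**Lemma 2.** *Under Assumption 1, suppose that*

$$A\ell^\gamma+\eta K=\tilde A\tilde\ell^\gamma+\eta\tilde K\tag{7}$$

*on an open set of pairs $(d,q_{\rm in})$ with $s>0$, where $A,\tilde A>0$ and $\eta\in\{0,1\}$. Then $y=x$ and $\kappa_j=\kappa_k$.*

**Proof.** By scaling, (7) holds on an interval of $s>0$ with $d=\sigma$, for some $\sigma\in\{1,-1\}$. There $u=s+\sigma\kappa_k$ and $r_2[v]^\gamma=\sigma-K$.

*Case $\gamma=2$.* On a subinterval, $K,u^2,v^2$ and their counterparts are polynomials in $s$. By (7), so is $Auv-\tilde A\tilde u\tilde v$. The quadratic $v^2=\pm(\sigma\pm r_1u^2)/r_2$ has two distinct complex roots, with midpoint $-\sigma\kappa_k$ and distance $2r_1^{-1/2}$. By (A), $\tilde v^2$ has the same roots. Hence $\kappa_j=\kappa_k$ and $\tilde r_1=r_1$, which gives $y=x$.

*Case $\gamma<2$, $\sigma=1$.* The left side of (7) is analytic for $s>0$, except where $v=0$. This happens at

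$$u=u_*:=\kappa_kx^{-1/\gamma},\qquad s=s_*:=u_*(1-x^{1/\gamma}).$$

At that point $K=1$, and $K$ is smooth. Expanding $v$ gives

$$\ell^\gamma=u_*^\gamma\left(1+\gamma[B(s-s_*)]^{1/\gamma}+o(|s-s_*|^{1/\gamma})\right),$$

where

$$B=\frac{\gamma x}{(1-x)u_*}=\frac\gamma{s_*}\left(\frac{1-x^{1+1/\gamma}}{1-x}-1\right).$$

Identity (7) extends to a component of $(0,\infty)\setminus\{s_*,\tilde s_*\}$. One of these two points is an endpoint of the component. There one side of (7) has infinite slope, so the other does too, and $s_*=\tilde s_*$.

Comparing values gives $Au_*^\gamma=\tilde A\tilde u_*^\gamma$. Comparing the next terms gives $B=\tilde B$. The fraction $(1-x^{1+1/\gamma})/(1-x)$ is a chord slope of a strictly convex function, so it increases strictly with $x$. Hence $y=x$, and $s_*=\tilde s_*$ gives $\kappa_j=\kappa_k$.

*Case $\gamma<2$, $\sigma=-1$.* Now $K=r_1[s-\kappa_k]^\gamma>-1$ and

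$$\ell=s-\kappa_k+v_*(1+K)^{1/\gamma},\qquad v_*=r_2^{-1/\gamma}.$$

The left side of (7) is an analytic function of $(s,K)$ with positive partial derivative in $K$. As a function of $s$, it is therefore $C^1$, and it is analytic except at $s=\kappa_k$, where its second derivative blows up. Continuing as above gives $\kappa_j=\kappa_k$.

At that point, values and first derivatives give $Av_*^\gamma=\tilde A\tilde v_*^\gamma$ and $Av_*^{\gamma-1}=\tilde A\tilde v_*^{\gamma-1}$. So $v_*=\tilde v_*$, and $y=x$. ∎

## 4. Sufficient conditions with fewer than four sensors

### 4.1 Three sensors

**Theorem 1.** *Under Assumption 1, let any three sensors be read on any open set of active states of a leak $(k,x,g)$. Then $(j,y)$ is plausible if and only if $y=x$ and $\kappa_j=\kappa_k$.*

**Proof.** If $y=x$ and $\kappa_j=\kappa_k$, take $\tilde g=g$. Conversely, let $(j,y)$ be plausible. By symmetry, we may assume that the missing sensor is at the outlet.

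*Missing $h_{\rm out}$.* The leak flow is measured. By (4), $\varphi(\ell)+K=\tilde\varphi(\ell)+\tilde K$ on an open set of flow pairs. Differentiating in the direction $(1,1)$ gives $Y=\tilde Y$, and Lemma 1 applies.

*Missing $q_{\rm out}$.* Since $s>0$, the candidate's states are active too. Thus

$$\varphi(\ell)-\tilde\varphi(\tilde\ell)=\tilde K-K\tag{8}$$

on an open set of pairs $(d,q_{\rm in})$. Shrink it to a disc on which $d,u,v,\tilde u,\tilde v$ do not vanish. Then $\ell,\tilde\ell,K,\tilde K$ are analytic.

If $\tilde\ell/\ell$ is constant, then (7) holds with $\eta=0$.

Otherwise, shrink the disc so that $\tilde\ell/\ell$ has nonzero gradient. Scaling changes $\ell$ and preserves $\tilde\ell/\ell$, so $(\ell,\tilde\ell)$ are local analytic coordinates. In these coordinates the right side of (8) is analytic and homogeneous of degree $\gamma$. Hence $\varphi$ and $\tilde\varphi$ are locally analytic, and Euler's identity gives

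$$\ell\varphi'(\ell)-\gamma\varphi(\ell)=\tilde\ell\tilde\varphi'(\tilde\ell)-\gamma\tilde\varphi(\tilde\ell).$$

The variables are independent, so both sides equal one constant. Locally, therefore, $\varphi=z_0+A\ell^\gamma$ and $\tilde\varphi=z_0+\tilde A\tilde\ell^\gamma$ with the same $z_0$. Monotonicity gives $A,\tilde A>0$. Now (8) is (7) with $\eta=1$.

In both cases Lemma 2 applies. ∎

Once $x$ and $\kappa_k$ are known, (P3) recovers the missing reading, and also $g$ on the observed range of leak heads.

### 4.2 Two flow meters

The last head sensor can be replaced by the knowledge that the supply head is independent of the demand. Neither distribution has to be known.

**Theorem 2.** *Under Assumption 1, let $h_{\rm in}$ and $q_{\rm out}$ be independent random variables. Suppose that each has a density that is positive on an open interval and zero outside it, and that the leak $(k,x,g)$ is active on the product of these intervals.*

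*Suppose that a leak $(j,y,\tilde g)$, operated with independent $\tilde h_{\rm in}$ and $\tilde q_{\rm out}$ of any distributions, gives the same joint distribution of $(q_{\rm in},q_{\rm out})$. Then $y=x$ and $\kappa_j=\kappa_k$.*

**Proof.** By (4), the candidate's inlet head is the function $\tilde\varphi(\ell)+\tilde K$ of the two flows. Write it as $\Xi(h_{\rm in},q_{\rm out})$ in the coordinates of the true leak. By (6), both inlet heads increase strictly with $q_{\rm in}$ at fixed $q_{\rm out}$. So $\Xi$ is continuous, and strictly increasing in its first argument.

Let $F$ and $\tilde F$ be the distribution functions of the two inlet heads. By the two independence assumptions, $\Xi(h_{\rm in},t)$ has distribution function $\tilde F$ for almost every demand $t$. For such $t$, the number $\Xi(h,t)$ is the unique $F(h)$-quantile of $\tilde F$. By continuity, $\Xi$ does not depend on $t$. Thus there is a function $f$ such that

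$$f(\varphi(\ell)+K)=\tilde\varphi(\ell)+\tilde K$$

on an open set of flow pairs.

Take a disc on which $K,\tilde K$ are analytic and $Y,\tilde Y>0$. Moving in the direction $(1,1)$ shows that $f$ is analytic on the corresponding heads, and that

$$f'(h_{\rm in})=\tilde Y/Y.$$

Suppose that $f'$ is not constant. Shrink the disc so that $f'$ is injective on those heads. The ratio $\tilde Y/Y$ is unchanged under $q\mapsto\lambda q$, so $h_{\rm in}$ is unchanged too. For a fixed $\lambda\ne1$ near $1$, we get

$$\varphi(\lambda\ell)+\lambda^\gamma K=\varphi(\ell)+K$$

on a smaller disc. Differentiating in the direction $(1,1)$ gives $(\lambda^\gamma-1)Y=0$, a contradiction. Hence $\tilde Y/Y$ is a positive constant, and Lemma 1 applies. ∎

**Remark 1.** The proof of Lemma 1 allows arbitrary positive $\tilde r_1,\tilde r_2,\tilde r_3$. In Theorem 2, the flow meters therefore determine $x$ and $\kappa_k/\kappa$ even when the pipe coefficients are unknown.

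**Example 1.** Theorem 2 fails for a single pipe, where $h_{\rm in}=\varphi(\ell)+xU_1(q_{\rm in})$. Multiply this equation by $y/x$. It shows that a leak at $y$ with $\tilde\varphi=(y/x)\varphi$ gives the same flows under the inlet head $(y/x)h_{\rm in}$, which is again independent of the demand.

### 4.3 Other networks

Consider a finite connected network of power-law pipes with a common exponent $\gamma>0$. It has one inlet and $m\ge1$ unmetered outlets, which we call the boundary nodes. Water is conserved at all other nodes, except for one leak node that obeys (3). A leak inside a pipe is covered by subdividing the pipe.

**Theorem 3.** *Suppose that a path avoiding the outlets joins the leak to the inlet. Suppose also that on no interval is $g$ of the form $C(H-z_0)^{1/\gamma}$ with $C>0$.*

*Let a second network have the same $\gamma$ and $m$, and any graph, coefficients and leak. If the two networks have the same $q_{\rm in}$ on an open set of boundary heads on which the first leak is active, then they have the same leak flow there.*

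For $m=1$, the outlet flow meter is therefore redundant, even if the network is unknown.

**Proof.** Given the boundary heads, the other heads are the unique minimizer of

$$\sum_e\frac{\gamma\kappa_e}{\gamma+1}|\Delta h_e|^{1+1/\gamma}+\int_{-\infty}^Hg ,$$

where $\Delta h_e$ is the head loss over pipe $e$. Indeed, this function is $C^1$, strictly convex and coercive, and its stationarity conditions are the flow balances. Let $W$ be the minimum value. By the envelope theorem, its partial derivatives are the inflows at the boundary nodes. Their sum is $\ell$.

*Monotonicity.* Raising prescribed heads lowers no head. Otherwise the set of nodes whose head fell would receive more water and leak no more. Also, if a neighbor of a free node rises strictly, flow balance forces that node to rise strictly. Following the path in the statement, we get two facts:

- In an active state, $\ell$ increases strictly with $h_{\rm in}$.
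- If $H$ is prescribed in place of (3), then $q_{\rm in}$ decreases strictly with $H$.

Let $p$ consist of $q_{\rm in}$ and the $m$ differences between the inlet head and the outlet heads. By the second fact and invariance of domain, $K$ and $\ell$ are continuous functions of $p$. Under scaling they have degrees $\gamma$ and $1$. By (4), the boundary heads of active states map injectively to $p$. So the observed $p$ fill an open set $O$.

Suppose that the second leak were inactive in an observed state, or were cut off from the inlet by the outlets. Then lowering all heads by a small constant would leave $p$ unchanged, contradicting injectivity. So $\tilde K$ and $\tilde\ell$ are defined in the same way, and (8) holds on $O$.

*The ratio $\tilde\ell/\ell$ is locally constant.* Suppose that it is constant on no neighborhood of $p_0$. On a small connected neighborhood it then takes an interval of values. Scaling changes $\ell$ and preserves the ratio. Hence $(\ell,\tilde\ell)$ covers an open rectangle $J\times\tilde J$, using points whose scalings by all $\lambda$ in a fixed neighborhood of $1$ lie in $O$.

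Comparing (8) at such a point and at its scaling gives

$$\varphi(\lambda\ell)-\lambda^\gamma\varphi(\ell)=\tilde\varphi(\lambda\tilde\ell)-\lambda^\gamma\tilde\varphi(\tilde\ell).$$

So the left side equals a function $\theta(\lambda)$ for all $\ell\in J$. Being monotone, $\varphi$ is differentiable at some point of $J$. Hence $\theta'(1)$ exists. Then $\varphi$ is differentiable throughout $J$, with $\ell\varphi'-\gamma\varphi=\theta'(1)$. This gives $\varphi=z_0+A\ell^\gamma$ on $J$, which is excluded.

*The ratio is one.* Take a small box of boundary heads on which $\tilde\ell=c\ell$. Since the inflows agree, $\tilde W-W$ is independent of $h_{\rm in}$ there. So is the sum of its partial derivatives, which is $(c-1)\ell$. But $\ell$ increases strictly with $h_{\rm in}$, so $c=1$. ∎

**Remark 2.** For $\gamma=2$ the excluded family is the ideal orifice. Theorems 1 and 2 do cover it. For $\gamma=1$ the exclusion corresponds to the condition on the leak exponent in [1, Section 5.3].

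## 5. Impossible cases and a matching construction

We return to parallel pipes and drop Assumption 1.

### 5.1 Too few sensors

**Proposition 1.** *Let $(k,x,g)$ be any leak and $(j,y)$ any candidate.*

1) *With any two sensors, $(j,y)$ is plausible for every set of active states, even with $\tilde g=g$.*

2) *With any one sensor, every distribution of its reading is produced by $(j,y,g)$ for some independent, possibly constant, $\tilde h_{\rm in}$ and $\tilde q_{\rm out}$.*

**Proof.** 1) The leak $(j,y,g)$ produces every pair of heads by (P1). It produces every pair consisting of a head and a flow by (P2) and symmetry. It produces every pair $q_{\rm in}>q_{\rm out}$ by (P3) and (4).

2) If the sensor reads $h_{\rm in}$, hold $\tilde q_{\rm out}$ constant. Otherwise hold $\tilde h_{\rm in}$ constant. By (P2), the reading can be given any distribution. A constant is independent of every random variable. ∎

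### 5.2 Too few states

We now count states for a small leak. We label each state by its *setting* $\omega=(h_{\rm in},d)$. The settings only describe which states occur. The operator sees three readings and knows only that $g$ is a leak function.

**Assumption 2.**

- Each $U_i$ is smooth on $(0,\infty)$, with $U_i'>0$.
- $g=\varepsilon g_0$, where the leak function $g_0$ is smooth with $g_0'>0$ above its level $z$.
- The settings lie in a compact rectangle $\Omega_0$ on which $d>0$ and $h_{\rm out}>z$.
- The positions $x,y$ lie in a compact interval $I\subset(0,1)$.

The sets $\Omega_0$ and $I$ have nonempty interior. Constants, and the meaning of "small $\varepsilon$", depend only on the $U_i$, $g_0$, $\Omega_0$ and $I$. Put

$$R_i(d)=U_i'(U_i^{-1}(d)),\qquad D=R_k-R_j.$$

By (P3), three readings determine the candidate's apparent leak flow $\tilde\ell$ and apparent leak head $\tilde H$. The candidate is plausible exactly when all the points $(\tilde H,\tilde\ell)$ lie on the graph of one leak function.

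**Lemma 3.** *Under Assumption 2, fix three sensors and let $\varepsilon$ be small. Then $\tilde\ell>0$, and there is a strictly increasing function $\Lambda$ of $\tilde\ell$ such that*

$$\Lambda=h_{\rm in}-xd+\varepsilon e_1,\qquad \tilde H=h_{\rm in}-yd+\varepsilon e_2,\tag{9}$$

*where $e_1,e_2$ are smooth in $(\omega,x,y,\varepsilon)$ up to $\varepsilon=0$. Moreover,*

$$\tilde H-\Lambda=(x-y)(d+O(\varepsilon))+\varepsilon\big(\alpha D(d)+\beta D'(d)\big)+O(\varepsilon^2).\tag{10}$$

*Here $\alpha=x(1-x)g_0(\Lambda)$, and $\beta$ is a smooth function of $(x,\Lambda)$. If $j=k$, only the first term of (10) is present.*

**Proof.** Let $G=\sum_iU_i^{-1}$. For a leak at $(j,y)$, solve $yU_j(u)+(1-y)U_j(u-\ell)=d$ near $\ell=0$. Using $R_j'=U_j''/U_j'$, we obtain smooth functions of $(d,\ell,y)$ with

$$\begin{aligned}q_{\rm in}&=G(d)+(1-y)\ell-\tfrac12y(1-y)R_j'(d)\ell^2+O(\ell^3),\\ K&=yd+y(1-y)R_j(d)\ell+O(\ell^2),\end{aligned}\tag{11}$$

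and $q_{\rm out}=q_{\rm in}-\ell$. The same formulas hold for $(k,x)$. The true state solves $\ell=\varepsilon g_0(h_{\rm in}-K)$, so it is smooth in all parameters near $\varepsilon=0$.

The candidate's $(\tilde d,\tilde\ell)$ is found by matching $(q_{\rm in},q_{\rm out})$, $(d,q_{\rm in})$ or $(d,q_{\rm out})$, according to the sensors. Each of these pairs has nonzero Jacobian with respect to $(d,\ell)$ at $\ell=0$. So the candidate's quantities are smooth too, and

$$\tilde\ell=\mu\varepsilon g_0(h_{\rm in}-xd)+O(\varepsilon^2),\qquad \mu=1,\ \ \frac{1-x}{1-y},\ \ \frac xy,$$

in the three cases respectively. Setting $\Lambda=g_0^{-1}(\tilde\ell/(\mu\varepsilon))$ gives (9).

By (9), $\partial_y(\tilde H-\Lambda)=-d+O(\varepsilon)$. It remains to evaluate $\tilde H-\Lambda$ at $y=x$. It vanishes there if $j=k$. In general, (11) gives

$$\tilde d=d+O(\varepsilon^2),\qquad\tilde\ell=\ell+\nu D'(d)\ell^2+O(\varepsilon^3),\qquad\nu=0,\ \ -\frac x2,\ \ \frac{1-x}2,$$

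respectively. Therefore

$$\tilde H=H+\varepsilon x(1-x)g_0(H)D(d)+O(\varepsilon^2),\qquad\Lambda=H+\varepsilon\nu\frac{g_0(H)^2}{g_0'(H)}D'(d)+O(\varepsilon^2).$$

This gives (10) with $\beta=-\nu g_0(\Lambda)^2/g_0'(\Lambda)$. ∎

If two settings differ by $(\delta h,\delta d)$ with $\delta d\ne0$, we call $\delta h/\delta d$ their *tie position*. In a pipe without a leak, this is the relative position at which the two settings give the same head.

**Theorem 4.** *Under Assumption 2, there is a constant $C$ such that the following holds for small $\varepsilon$, any three sensors, and any compact set $\Omega\subset\Omega_0$ of settings. If every tie position of $\Omega$ is at distance at least $C\varepsilon$ from the segment between $x$ and $y$, then $(j,y)$ is plausible for every pipe $j$. In particular:*

1) *If $\Omega$ has $N$ elements, then all $n$ pipes are plausible for every $x\in I$ outside a set of measure at most $CN^2\varepsilon$. Isolating the leaking pipe for all $x\in I$ therefore requires*
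$$N\ge\sqrt{|I|/(C\varepsilon)}.$$

2) *If $\Omega$ has $N$ elements, then for some $x\in I$ the plausible positions contain an interval of length at least $|I|/N^2-2C\varepsilon$.*

3) *If $h_{\rm in}$ and $h_{\rm out}$ never change in opposite directions between two settings of $\Omega$, then every $(j,y)$ with $y\in I$ is plausible.*

**Proof.** Let $L>0$ be a Lipschitz constant of $e_1$ and $e_2$ in $\omega$, for the norm $|\delta h|+|\delta d|$. Put $C=4L$ and let $\varepsilon<1/(2L)$.

For two distinct settings, put $\tau(t)=\delta h-t\,\delta d$. By hypothesis, $\tau(x)$ and $\tau(y)$ are nonzero and have the same sign. Also $|\delta d|\le|\tau(t)|/(C\varepsilon)$ for $t\in\{x,y\}$. Both statements hold trivially if $\delta d=0$.

Between the two settings, each error term in (9) changes by at most

$$L\varepsilon(|\delta h|+|\delta d|)\le L\varepsilon(|\tau(t)|+2|\delta d|)\le\left(L\varepsilon+\tfrac12\right)|\tau(t)|<|\tau(t)|.$$

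So $\Lambda$ and $\tilde H$ change strictly, and in the same direction.

Hence $\tilde H$ is injective on $\Omega$, and $\tilde\ell$ is a positive, continuous, strictly increasing function of $\tilde H$ on the compact set $\tilde H(\Omega)$. Interpolate linearly across the gaps, and continue linearly down to zero and up to infinity. This gives a leak function $\tilde g$, so $(j,y)$ is plausible.

Statements 1) and 2) follow because $N$ settings have at most $N(N-1)/2$ tie positions. For 3), a tie position lies in $(0,1)$ only if the two heads change in opposite directions, and $I$ has positive distance from $0$ and $1$. ∎

Statement 3) applies, for example, when a reservoir holds the inlet head constant. Three sensors then reject no candidate in $I$ for a small leak, even on a continuum of states. So the open set in Theorem 1 cannot be replaced by an arbitrary curve.

### 5.3 A set of states that attains the bound

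**Theorem 5.** *Let Assumption 2 hold, with the $h_{\rm in}$-side of $\Omega_0$ longer than its $d$-side. Suppose that no difference $R_k-R_j$, $j\ne k$, has the form $a+bd+ce^{\lambda d}$ on the $d$-side.*

*Then there is a constant $C'$ and, for every large integer $M$, a set of $O(M)$ settings with the following property. If $\varepsilon$ is small and $M^2\varepsilon\ge C'$, then for any three sensors, any $k$ and any $x\in I$, every plausible $(j,y)$ with $y\in I$ satisfies*

$$j=k,\qquad |y-x|\le C'/M^2.$$

**Proof.** Let $j\ne k$. If $D$ were in the span of $1,d,D'$, it would solve a linear differential equation whose solutions have the excluded form. So it is not in this span, and the same is true after restriction to a suitable finite set. Choose $d_0<\dots<d_r$, with $r\ge1$, that serve all pairs $j\ne k$. Choose $h_0$ so that $h_0$ and $h_0+d_r-d_0$ are interior to the $h_{\rm in}$-side.

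The set consists of one fine row and $r$ coarse rows:

- the settings $(h_0+m/M^2,\,d_0)$, for integers $|m|\le2M$;
- for each $1\le i\le r$, all settings $(h_0+m/M,\,d_i)$ in $\Omega_0$ with $m$ an integer.

By (9), $\partial\Lambda/\partial h_{\rm in}\in[1/2,2]$ for small $\varepsilon$. Let $\Lambda_0=\Lambda(h_0,d_0)$. Along coarse row $i$, $\Lambda$ is below $\Lambda_0$ at $h_{\rm in}=h_0$. It is above $\Lambda_0$ once $h_{\rm in}\ge h_0+d_i-d_0$. Its steps are at most $2/M$, so some setting $P_i$ of this row has $|\Lambda(P_i)-\Lambda_0|\le1/M$.

Along the fine row, $\Lambda$ runs from at most $\Lambda_0-1/M$ to at least $\Lambda_0+1/M$. Hence there are adjacent settings $Q_i,Q_i'$ in the fine row with

$$\Lambda(Q_i)\le\Lambda(P_i)\le\Lambda(Q_i').$$

Let $(j,y)$ be plausible. Then $\tilde H$ is an increasing function of $\Lambda$, so it satisfies the same inequalities. Both functions change by $O(M^{-2})$ from $Q_i$ to $Q_i'$. Therefore $\tilde H-\Lambda$ differs by $O(M^{-2})$ between $P_i$ and $Q_i$.

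Insert (10), and evaluate $\alpha$ and $\beta$ at $\Lambda_0$. This costs $O(\varepsilon/M)=O(M^{-2}+\varepsilon^2)$. For each $i$ we obtain

$$(x-y)(d_i-d_0+O(\varepsilon))+\varepsilon\alpha\big(D(d_i)-D(d_0)\big)+\varepsilon\beta\big(D'(d_i)-D'(d_0)\big)=O(M^{-2}+\varepsilon^2).$$

The case $i=1$ gives $x-y=O(\varepsilon+M^{-2})$. So the term $(x-y)O(\varepsilon)$ can be absorbed in the right side. On $\{d_0,\dots,d_r\}$, the function $\varepsilon\alpha D$ is then within $O(M^{-2}+\varepsilon^2)$ of the span of $1,d,D'$.

If $j\ne k$, the distance from $D$ to this span is a positive constant, and $\alpha$ is bounded away from zero. Thus $\varepsilon=O(M^{-2}+\varepsilon^2)$. This is false when $\varepsilon$ is small and $M^2\varepsilon$ is large, so $j=k$.

Now only the first term of (10) is present, and $(x-y)(d_1-d_0+O(\varepsilon))=O(M^{-2})$. ∎

Under these hypotheses, the orders $\varepsilon^{-1/2}$ and $N^{-2}$ in Theorem 4 are attained together.

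**Example 2.** Under Assumption 1 with distinct $\kappa_i$, we have $R_i(d)=\gamma d^{1-1/\gamma}/\kappa_i$. No difference of these has the excluded form. So with three sensors, the least number of states needed for isolation is of order $\varepsilon^{-1/2}$.

With four sensors, both $d$ and $\ell$ are measured. Then (11) puts the candidate position in pipe $j$ at

$$x+\tfrac12x(1-x)D'(d)\ell+O(\ell^2),$$

and $D'(d)\ne0$ for $j\ne k$. Two fixed settings with the same $d$ and different $h_{\rm in}$ give different positions. They therefore reject every false pipe for all small $\varepsilon$.

## 6. Conclusions

For parallel power-law pipes with $1<\gamma\le2$, we have found the least number of sensors under two weak forms of side information. Four sensors are needed when the leak flow is arbitrary [1]. Three are necessary and sufficient when it is an unknown increasing function of the head and an open set of active states is observed. Two are necessary and sufficient when, in addition, the supply head and the demand vary independently over intervals. For a small leak and boundary heads fixed in advance, removing the fourth sensor raises the number of states needed for isolation from two to order $\varepsilon^{-1/2}$.

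We have not treated measurement noise or adaptively chosen states. For general networks, we do not know whether the leak functions excluded in Theorem 3 are true exceptions when $\gamma\neq1$.

## References

[1] V. Molnö and H. Sandberg. On well-posedness of the leak localization problem in parallel pipe networks. arXiv:2403.10396, 2024.

[2] L. Lindström, S. Gracy, S. Magnússon, and H. Sandberg. Leakage localization in water distribution networks: A model-based approach. *European Control Conference*, 2022. arXiv:2204.00050.

[3] R. S. Pudar and J. A. Liggett. Leaks in pipe networks. *Journal of Hydraulic Engineering*, 118, 1992.

[4] A. Keramat and H.-F. Duan. Spectral based pipeline leak detection using a single spatial measurement. *Mechanical Systems and Signal Processing*, 2021.

[5] J. E. van Zyl and A. M. Cassa. Modeling elastically deforming leaks in water distribution pipes. *Journal of Hydraulic Engineering*, 140, 2014.

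[6] M. Klimm, M. E. Pfetsch, R. Raber, and M. Skutella. Reduction of potential-based flow networks. *Mathematics of Operations Research*, 48, 2023.

[7] R. L. Matzkin. Nonparametric estimation of nonadditive random functions. *Econometrica*, 71, 2003.

[8] A. K. Han. Non-parametric analysis of a generalized regression model: The maximum rank correlation estimator. *Journal of Econometrics*, 35, 1987.

[9] G. Birkhoff and J. B. Diaz. Non-linear network problems. *Quarterly of Applied Mathematics*, 13, 1956.

[10] W. Millar. Some general theorems for non-linear systems possessing resistance. *Philosophical Magazine*, 42, 1951.
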